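# How Correlated Must the Arms Be? A Sharp Threshold for Sparse Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The Doubly-Robust Lasso Bandit of Kim and Paik has regret of order $\sqrt T\log(dT)$ for any number of arms. Its analysis assumes that the average context satisfies a compatibility condition and that the noise level vanishes like $T^{-1/4}$. In experiments, it benefits from correlation between arms. We determine how much correlation any algorithm needs to keep a $\sqrt T$ rate when the noise does not vanish.

Suppose that contexts are bounded coordinatewise. Let $s$ be the sparsity, $\phi$ the compatibility constant, and $\sigma$ the spread of the arms around their average. The answer depends on $\theta=\sigma^2s/\phi^2$, and the threshold is $\theta=1$. Above it, regret of order $T^{2/3}$ is unavoidable, and the noise exponent $1/4$ cannot be relaxed. Below it, the minimax regret at noise level $R$ has order

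$$R\sqrt{\frac{\theta}{1-\theta}\Big(s+\frac1{1-\theta}\Big)T\log d}.$$

For long horizons and large dimensions, our lower and upper bounds agree up to absolute constants on both sides, outside an explicit window around the threshold.

## 1 Introduction

In a linear contextual bandit, a learner sees a feature vector for each of $N$ arms, selects one arm, and receives a reward whose mean is linear in that arm's features. In recommendation problems, both $N$ and the dimension $d$ can exceed the horizon $T$. One then wants regret that is free of $N$ and logarithmic in $d$, assuming that only $s$ features matter.

Kim and Paik (2019) approach this goal through the average context of the $N$ arms. They assume that its Gram matrix satisfies the compatibility condition of Lasso theory, and they regress a doubly-robust pseudo-reward on it. The pseudo-reward magnifies the noise, so their $\sqrt T\log(dT)$ bound requires a noise level of order at most $(\log T/T)^{1/4}$. Their experiments also show regret falling as the arms become more correlated, an effect that their theorem does not describe.

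Correlation can replace the noise condition. If every arm is close enough to the average, the selected contexts inherit its compatibility, and no exploration is needed. If the arms are far from the average, the good arms can cancel its random variation, and information must be bought from bad arms. We call this cancellation *masking*.

The boundary between these cases is not the point at which the parameter stops being identifiable. Identifiability from the selected arms can fail near $\theta=1/4$, yet $\sqrt T$ regret remains possible for all $\theta<1$. In that range, the data from any policy determine the parameter up to a bounded list.

Our contributions are as follows.

- We locate the threshold between $\sqrt T$ and $T^{2/3}$ regret, including its constant.
- Below the threshold, we prove a lower bound that diverges as $\theta\uparrow1$. We match its joint dependence on $s$ and $1-\theta$.
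- Above the threshold, we show that the minimax regret has order $(\sigma R^2\theta\min(\theta,s)\log d)^{1/3}T^{2/3}$. In this regime, no algorithm can improve the noise exponent of Kim and Paik while keeping their regret exponent.
- We prove a deterministic list-size bound for perturbed compatible designs. The bound depends on neither the dimension nor the sparsity.

### 1.1 Related Work

The closest lower bounds concern fixed action sets with a well-conditioned exploration distribution. Hao, Lattimore and Wang (2020) proved a bound of order $s^{1/3}T^{2/3}$, which Jang, Zhang and Jun (2022) raised to $s^{2/3}T^{2/3}$. We borrow from Hao et al. the use of random-sign informative arms that one extra coordinate makes costly. Neither work constrains the distance between arms. What is new here is the range of correlations in which the exponent $2/3$ occurs, and the dependence on correlation on both sides of the threshold.

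For random contexts, Li, Barik and Honorio (2022) obtain $T^{2/3}$ regret by exploring and then committing. Faster rates hold under symmetry and balanced covariance (Oh, Iyengar and Zeevi, 2021), covariate diversity (Ren and Zhou, 2024), or a margin condition with compatibility on the optimal arm (Lee, Hwang and Oh, 2025). All these conditions make greedy or optimal play informative, which need not be the case for $\theta<1$. Reductions to regression (Foster and Rakhlin, 2020) need no such condition, but their regret grows as $\sqrt N$.

Herman and Strohmer (2010) study sparse recovery under small perturbations of the design, with a single estimate as output. Lists appear in regression with outliers (Karmalkar, Klivans and Kothari, 2019), where the ambiguity has a different source. Our list bound uses the dichotomy between equilateral and lacunary sets (Bartal, Linial, Mendel and Naor, 2005). It also uses a splitting into spikes and bounded parts in the manner of Kadec and Pełczyński (1962).

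## 2 Settings and Assumptions

At time $t$, the learner sees $b_1(t),\dots,b_N(t)\in\mathbb R^d$ and selects an arm $a(t)$. Arm $i$ has reward $b_i(t)^T\beta+\eta_i(t)$. We write $x_t,r_t,\eta_t$ for the context, reward and error of the selected arm. The regret is $\sum_{t\le T}(\max_i b_i(t)^T\beta-x_t^T\beta)$. Put

$$\bar b(t)=\frac1N\sum_i b_i(t),\qquad \Sigma=\mathbb E[\bar b(t)\bar b(t)^T],\qquad \ell=\log(dT).$$

The *cone* of a set $S$ is $\{v:\|v_{S^c}\|_1\le3\|v_S\|_1\}$. A matrix $A$ is *$K$-compatible with $y$* if $\|v_S\|_1^2\le K\,v^TAv$ on the cone of $S=\operatorname{supp}(y)$.

**A1. Boundedness and sparsity.** $\|b_i(t)\|_\infty\le1$, and $\beta\in\mathcal B=\{y:\|y\|_1\le1,\ \|y\|_0\le s\}$.

**A2. Independent rounds.** The tuples $(b_i(t),\eta_i(t))_{i\le N}$ are i.i.d. over $t$.

**A3. Compatibility of the average context.** $\Sigma$ is $K$-compatible with $\beta$.

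**A4. Sub-Gaussian errors.** Given the contexts, each $\eta_i(t)$ is centered and $R$-sub-Gaussian.

**A5. Spread of the arms.** For each coordinate $j$, $\mathbb E\max_i(b_{ij}(t)-\bar b_j(t))^2\le\sigma^2$.

The constant $K$ bounds the ratio $s_0/\phi_1^2$ of Kim and Paik, whose theorem depends on $s_0$ and $\phi_1$ only through this ratio. A5 always holds with $\sigma=2$. For two arms whose centered features have variance $V$ and correlation $\varrho$, it holds with $\sigma^2=V(1-\varrho)/2$.

Kim and Paik state A1 in Euclidean norms. Then $\operatorname{tr}\Sigma\le1$, while A3 forces $\Sigma_{jj}\ge1/K$ on the support, so at most $K$ coordinates can be relevant. We use the coordinatewise bound, as do Hao et al. and Lee et al., because it keeps the problem high-dimensional. Our lower bounds are not claimed for the Euclidean version.

Let $\mathcal M$ be the minimax expected regret over all instances satisfying A1–A5, with any number of arms. The learner knows $s,K,\sigma,R$ and $T$. Define

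$$\theta=\sigma^2K.$$

The letters $c$ and $C$ denote positive absolute constants.

We use two elementary facts. First, if $S=\operatorname{supp}(y)$ and $v=\pm(y-y')$, the triangle inequality gives

$$\|v_{S^c}\|_1\le\|v_S\|_1+\|y'\|_1-\|y\|_1.\tag{1}$$

Second, A5 bounds the expected regret of any single round by $2\sigma$. For the policy that is greedy with respect to a fixed vector $y$, it gives

$$\mathbb E\big[\max_i b_i(t)^T\beta-x_t^T\beta\big]\le2\sigma\|y-\beta\|_1.\tag{2}$$

## 3 Masking the Average Context

### 3.1 Masked instances

Let $M=8T$, $D=\lfloor\sqrt d\rfloor$ and $H=\frac12\log D$. Fix an integer $k\ge1$ and a number $h\in(0,1/2]$. We use a coordinate labelled $0$ and $M$ disjoint blocks of coordinates. Each block has one *leader* and $k$ groups of $D$ *followers*. All remaining coordinates are zero.

Draw a block $I$ uniformly. Then draw one follower $J_g$ uniformly and independently from each of its groups. The parameter is $\beta=\frac12e_0+\beta'$, where $\beta'\ge0$ is supported in block $I$ and $\|\beta'\|_1=h$. The errors are $\mathcal N(0,R^2)$.

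Each round draws independent uniform signs: $\xi_j$ for each follower, and $\psi_i,\chi_i$ for each block. These determine a vector $\bar b$ with $\bar b_0=1/2$, and a *mask* $w$ with $\mathbb Ew=0$ and $\|w\|_\infty\le\sigma$.

There are $2M$ arms $(i,\pm)$, with contexts $\bar b\pm u_i$. The vector $u_i$ equals $\sigma$ on coordinate $0$ and on block $i$, and equals $-w$ on the other blocks. Thus $\bar b$ is the average context, and A5 holds.

We use two designs. In both, with $X=\sum_g\xi_{J_g}$, the mean reward of arm $(i,\pm)$ for $i\ne I$ is

$$\tfrac14\pm\tfrac\sigma2+R(\alpha_\pm X+\omega_\pm\psi_I),\qquad 0\le\alpha_+\le\alpha_-,\quad\omega_+=0.\tag{3}$$

**Design A.** Take $k\le s-1$ and $\kappa^2=k/(K-4)$. On followers, set $\bar b_j=\kappa\xi_j$ and $w_j=\min(\sigma,\kappa)\xi_j$. On leaders, set both to zero. Let $\beta'=\frac hk\sum_ge_{J_g}$. Then

$$\alpha_\pm=\frac{h(\kappa\mp\min(\sigma,\kappa))}{kR},\qquad\omega_-=0.$$

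When $\sigma\ge\kappa$, the rewards of the wrong plus arms carry no signal.

**Design B.** Here $1/2\le\theta<1$. Take $k=s-2$, $\kappa^2=2k/((1-\theta)K)$ and $\mu=(1-\theta)/\theta$. In block $i$, set $w_j=\sigma\psi_i$ and

$$\bar b_j=\begin{cases}\sigma\psi_i-\mu\chi_i/4&\text{for the leader},\\ \sigma\psi_i+\chi_i/4+\kappa\xi_j&\text{for a follower}.\end{cases}$$

The vector $\beta'$ puts mass $\theta h$ on the leader of block $I$ and mass $(1-\theta)h/k$ on each $J_g$. The terms in $\chi_I$ cancel, so

$$\alpha_\pm=\frac{\kappa(1-\theta)h}{kR},\qquad\omega_-=\frac{2\sigma h}{R}.$$

In this design, the signal that escapes the mask is divided among $k$ unknown coordinates.

**Lemma 3.1.** *Let $T\ge\max(k,5)$ and $d\ge T^8$, and put $n=2hT$. Suppose that*

$$T\alpha_+^2+n\alpha_-^2\le H,\qquad\alpha_-^2k^4H\le10^{-3},\qquad n\omega_-^2\le10^{-3}.\tag{4}$$

*Then every algorithm has expected regret at least $\sigma hT/2$, on average over $(I,J)$.*

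### 3.2 Bounded lists below the threshold

Masking can destroy identifiability well below $\theta=1$. Take $d=2$, $\sigma\le1/4$ and a uniform sign $\psi$. Let $\bar b=\frac\psi2(1,1)+(\sigma,-\sigma)$, with two arms $\bar b\pm(\sigma,-\sigma)$. Then

$$v^T\Sigma v=\tfrac14(v_1+v_2)^2+\sigma^2(v_1-v_2)^2.$$

Both $e_1$ and $e_2$ satisfy A3 with $K=1+1/(4\sigma^2)$, which gives $\theta=1/4+\sigma^2$. The minus arm has identical rewards under these two parameters. It is optimal for $e_2$ and loses $2\sigma$ per round for $e_1$.

The next lemma bounds the number of such confusable parameters. In its application, $U$ records how the selected contexts deviate from the average, and $Q$ collects the terms that the observed rewards control.

**Lemma 3.2.** *Let $0<\epsilon\le1/2$ and $\tau=1/\lceil200/\epsilon\rceil$. Let $U$ be a matrix whose $d$ columns have Euclidean norm at most one, and let $Q$ be a bilinear form. Suppose that $F\subset\mathbb R^d$ satisfies the following.*

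*(a) For each $y\in F$ and each $v$ in the cone of $S=\operatorname{supp}(y)$,*
$$\|v_S\|_1^2\le(1-\epsilon)^2\|Uv\|_2^2+Q(v,v).$$

*(b) For all $v,v'\in F-F$, we have $|Q(v,v')|\le\tau\|v\|_1\|v'\|_1$.*

*Then $|F|\le\exp(C\epsilon^{-C})$.*

### 3.3 Algorithms

Choose a large absolute constant $C_0$, and then a sufficiently large absolute constant $C_1$. Put $\gamma=(1-\theta)/(64K)$ if $\theta<1$, and $\gamma=1/(64K)$ otherwise. Set

$$z=\lceil C_0\ell/\gamma^2\rceil,\qquad t_m=2^{m-1}z,\qquad\rho^2=C_0R^2s\ell,\qquad\lambda_n=C_0R\sqrt{n\ell(\sigma^2+1/K)}.$$

Both algorithms run in epochs and stop at time $T$. An epoch $E$ has a designated subset $E'$ of $n$ rounds, and reference contexts $g_t$. Let $\tilde\beta$ be a least-squares estimate over $\mathcal B$ from the rounds in $E$. Define

$$\mathcal C=\Big\{y\in\mathcal B:\ \sum_{t\in E}(x_t^T(y-\tilde\beta))^2\le\rho^2,\quad\Big\|\sum_{t\in E'}(x_t-g_t)(r_t-x_t^Ty)\Big\|_\infty\le\lambda_n\Big\}.$$

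The second constraint is a centered version of the Dantzig constraint of Candès and Tao (2007). Like the doubly-robust estimator, it uses the contexts of unselected arms, but it involves no inverse probabilities.

**Algorithm 1 (for $\theta<1$).** Start with the list $F=\{0\}$. In epoch $m$:

1. For $t_m$ rounds, or all remaining rounds if fewer, run MOSS (Audibert and Bubeck, 2009). Its arms are the greedy policies of the vectors in $F$.
2. Form $\mathcal C$ with $E'=E$ and $g_t=\bar b(t)$. Let $\hat\Sigma$ be the epoch's average of $\bar b(t)\bar b(t)^T$.
3. Keep those $y\in\mathcal C$ with which $\hat\Sigma$ is $\hat K$-compatible, where $\hat K=K/(1-16K\gamma)$.
4. Replace $F$ by a maximal subset of these vectors whose pairwise $\ell_1$ distances are at least
$$\delta_m=C_1R\sqrt{\frac{K\ell}{(1-\theta)t_m}\Big(s+\frac1{1-\theta}\Big)}.$$

**Algorithm 2 (for $\theta\ge1$).** Start with $\hat\beta=0$. In epoch $m$, let $g_t$ be the context that is greedy for $\hat\beta$.

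1. Select arms uniformly for $n_m=z+\lceil(R^2K\min(\theta,s)\ell)^{1/3}t_m^{2/3}\rceil$ rounds. These rounds form $E'$.
2. Select the greedy arm for $t_m$ rounds.
3. Replace $\hat\beta$ by a vector of smallest $\ell_1$ norm in $\mathcal C$.

In either algorithm, an empty set of candidates is replaced by $\{0\}$.

## 4 Regret Analysis

The rates below and above the threshold are

$$\Phi_-=R\sqrt{\frac\theta{1-\theta}\Big(s+\frac1{1-\theta}\Big)T\ell},\qquad\Phi_+=\big(\sigma R^2\theta\min(\theta,s)\,\ell\big)^{1/3}T^{2/3}.$$

**Theorem 4.1 (Lower bounds).** *Let $s\ge3$, $K\ge4s$, $0<\sigma\le1/2$, $d\ge T^8$ and*

$$T\ge C(R^2+R^{-1})K^7\ell^3.\tag{5}$$

*Then $\mathcal M\ge cR\sqrt{\theta sT\ell}$. Moreover:*

*(a) If $1-\theta\ge32s/K$, then $\mathcal M\ge c\,\Phi_-$.*

*(b) If $\theta\ge1+4\sigma^2$, then $\mathcal M\ge c\,\Phi_+$.*

*These bounds hold with $N=16T$, even if the learner knows the context distribution.*

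**Theorem 4.2 (Upper bounds).** *Assume A1–A5, with $d,T\ge2$, $1\le s\le d$, $K\ge1$ and $R\ge1/T$.*

*(a) If $\theta<1$, Algorithm 1 has expected regret at most*

$$C\Big(\Phi_-+(1+R)\sqrt{(L_\theta-1)T}+\frac{\sigma K^2\ell}{(1-\theta)^2}+1\Big),$$

*where $L_\theta\le\exp(C(1-\theta)^{-C})$, and $L_\theta=1$ for $\theta\le1/8$.*

*(b) If $\theta\ge1$, Algorithm 2 has expected regret at most*

$$C\big(\Phi_++R\sqrt{\theta sT\ell}+\sigma K^2\ell^2+1\big).$$

**Corollary 4.3.** *Fix $s\ge3$, $K\ge4s$, $0<\sigma\le1/2$ and $R>0$. For all sufficiently large $T$ and all $d$ with $T^8\le d\le\exp(T^{1/4})$,*

$$c\,\Phi_-\le\mathcal M\le C\Phi_-\quad\text{if }\theta\le1-32s/K,$$

$$c\,\Phi_+\le\mathcal M\le C\Phi_+\quad\text{if }\theta\ge1+4\sigma^2.$$

Indeed, in this range (5) eventually holds, and the remaining terms of Theorem 4.2 are of lower order.

**Sharpness of the threshold.** For fixed parameters, the regret has order $\sqrt{T\ell}$ whenever $K<\sigma^{-2}$. It has order $\ell^{1/3}T^{2/3}$ whenever $K\ge\sigma^{-2}+4$. The windows around $\theta=1$ come from the bound on the contexts. If that bound is $B$ instead of $1$, rescaling replaces $(K,\sigma,R)$ by $(B^2K,\sigma/B,R/B)$ and preserves $\theta$. Hence Corollary 4.3 covers every $\theta\ne1$ once $B$ is large enough.

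**The vanishing-noise condition.** The theorems allow $R$ to depend on $T$. Fix the other parameters as in Theorem 4.1(b), and take $d=T^8$. At the noise level $R=(\log T/T)^{1/4}$ of Kim and Paik, $\mathcal M$ has order $\sqrt{T\log T}$. Their rate $\sqrt T\log T$ is therefore within a factor $\sqrt{\log T}$ of the best possible. At noise level $T^{-1/4+a}$ with $0<a\le1/4$, every algorithm has regret of order at least $T^{1/2+2a/3}$.

### 4.1 Sketch of proof for Theorems 4.1 and 4.2

Theorem 4.1 follows by taking $h$ as large as Lemma 3.1 permits. Design A gives the $T^{2/3}$ bound and the factor $1/(1-\theta)$. Design B gives the factor $\sqrt{s/(1-\theta)}$.

For Theorem 4.2, call a completed epoch *good* if $\beta\in\mathcal C$ and the following empirical averages are entrywise within $\gamma$ of their means:

- the averages over $E'$ of $\bar b(t)\bar b(t)^T$ and of $\max_i(b_{ij}(t)-\bar b_j(t))^2$, for all $j$;
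- in Algorithm 2, also the averages of $x_tx_t^T$ and $g_tg_t^T$ over $E'$, and of $g_tg_t^T$ over $E\setminus E'$.

Means are conditional on the history before the epoch.

**Lemma 4.4.** *Given the earlier history, a completed epoch is good with probability at least $1-T^{-2}$.*

**Lemma 4.5.** *Suppose that epoch $m$ is good.*

*(a) The new list of Algorithm 1 has at most $L_\theta$ elements, and one of them is within $\ell_1$ distance $\delta_m$ of $\beta$.*

*(b) The new estimate of Algorithm 2 satisfies*
$$\|\hat\beta-\beta\|_1\le CR\sqrt{K\min(\theta,s)\ell/n_m}+CR\sqrt{Ks\ell/t_m}.$$

Theorem 4.2 then follows by applying (2) and summing over epochs. The Supplementary Material contains the full proofs.

## 5 Concluding Remarks

At constant noise, compatibility of the average context supports $\sqrt T$ regret for any number of arms when the spread is below $\phi/\sqrt s$. Just above that level, the same rate requires noise that vanishes as $T^{-1/4}$, up to logarithms.

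We have not determined the exact rate inside the windows of Corollary 4.3. We have not optimized condition (5) or the requirement $d\ge T^8$. Our algorithms serve to certify the lower bounds and do not run in polynomial time. Finally, our bound on $L_\theta$ is very large, and it is open whether a polynomial in $1/(1-\theta)$ suffices.

---

# Supplementary Material

## A Proof of Lemma 3.1

The construction fits in $\mathbb R^d$, since $D\ge T^4$ gives $1+M(kD+1)\le D^2$. We may assume that the learner is deterministic and sees all the signs drawn in each round.

**Auxiliary experiments.** Let $\mathbb P_I$ be the law of the interaction given $I$, with $J$ random. Define $\mathbb Q_I$ by two changes:

- Formula (3) is used for every arm, including $(I,\pm)$.
- The coefficients $\alpha_\pm,\omega_\pm$ are replaced by zero once the number of minus pulls, including the current one, exceeds $n$.

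Let $\alpha_t,\omega_t$ be the coefficients used at time $t$. On every path, (4) gives

$$\sum_t\alpha_t^2\le H,\qquad\sum_t\omega_t^2\le10^{-3}.$$

Let $\mathbb Q_0$ be the experiment in which the coefficients are always zero. It does not depend on $I$. We will show that $\mathrm{TV}(\mathbb Q_I,\mathbb Q_0)\le1/8$.

**The posterior stays diffuse.** Under $\mathbb Q_I$, let $p_t\in\mathbb R^{kD}$ list the posterior probabilities, before round $t$, that each follower of block $I$ belongs to $J$. We claim that

$$\mathbb E\|p_t\|_2^2\le kD^{-1/4}\le k/T.\tag{6}$$

Fix a group $g$ and reveal all $J_{g'}$ with $g'\ne g$. By Jensen's inequality, this can only increase the expected squared norm of the posterior on group $g$.

Let $\mathbb E'$ refer to the experiment in which the summand $\xi_{J_g}$ is deleted from $X$. Let $\zeta_u$ be its standardized errors. The likelihood ratio of $J_g=j$ against this experiment is

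$$L_j=\exp\Big(\sum_{u<t}\alpha_u\xi_j(u)\zeta_u-\tfrac12\sum_{u<t}\alpha_u^2\Big).$$

The variable $L_j^2\exp(-\sum_{u<t}\alpha_u^2)$ is also a likelihood ratio, so $\mathbb E'L_j^2\le e^H$. The posterior is $\tilde p_j=L_j/\sum_iL_i$, and the mixture has density $D^{-1}\sum_iL_i$. Hence

$$\mathbb E\|\tilde p\|_2^2\le\mathbb E\max_j\tilde p_j=D^{-1}\mathbb E'\max_jL_j\le D^{-1}(De^H)^{1/2}=D^{-1/4}.$$

Summing over groups proves (6).

**The divergence.** Given the past and the current signs, the standardized reward under $\mathbb Q_I$ is a posterior mixture of the laws $\mathcal N(m(J),1)$. Here $m(J)=\alpha_tX+\omega_t\psi_I$, and $|m(J)|\le\alpha_tk+\omega_t\le1$.

The $\chi^2$ divergence of this mixture from $\mathcal N(0,1)$ is $\mathbb E_{J,J'}e^{m(J)m(J')}-1$, where $J,J'$ are independent posterior draws. Since $e^x\le1+x+x^2$ for $|x|\le1$, it is at most

$$(\alpha_t\xi(t)^Tp_t+\omega_t\psi_I)^2+(\alpha_tk+\omega_t)^4\le2\alpha_-^2(\xi(t)^Tp_t)^2+8\alpha_-^2k^4\alpha_t^2+10\omega_t^2.$$

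The current signs are independent of $p_t$, so $\mathbb E(\xi(t)^Tp_t)^2=\mathbb E\|p_t\|_2^2$. The chain rule, the inequality $\mathrm{KL}\le\chi^2$, (4) and (6) give

$$\mathrm{KL}(\mathbb Q_I\|\mathbb Q_0)\le2\alpha_-^2k+8\alpha_-^2k^4H+10^{-2}\le0.02.$$

Pinsker's inequality now gives $\mathrm{TV}(\mathbb Q_I,\mathbb Q_0)\le1/8$.

**The regret.** Let $\mathcal E_I$ be the event that an arm $(I,\pm)$ is pulled in some round preceded by at most $n$ minus pulls. The laws $\mathbb P_I$ and $\mathbb Q_I$ agree until this event is decided, so they give it the same probability. Under $\mathbb Q_0$, at most $T$ blocks are tried. Therefore

$$\frac1M\sum_I\mathbb P_I(\mathcal E_I)\le\frac TM+\frac18=\frac14.$$

Arm $(I,+)$ is always optimal. Every other plus arm has regret $\sigma h+w(t)^T\beta'\in[0,2\sigma h]$. Every minus arm has regret at least $\sigma\ge2\sigma h$.

Put $G=\sum_t(\sigma h+w(t)^T\beta')$. Then $0\le G\le2\sigma hT$ and $\mathbb EG=\sigma hT$. Outside $\mathcal E_I$, either block $I$ is never tried, or more than $n=2hT$ minus arms are pulled. In both cases the regret is at least $G$. Its expectation is thus at least $\sigma hT-\frac14\cdot2\sigma hT=\sigma hT/2$. ∎

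## B Proof of Lemma 3.2

Write $\|v\|_U=\|Uv\|_2$, so that $\|v\|_U\le\|v\|_1$. The hypotheses are unchanged when $F$ is multiplied by a positive constant. Put $q=\tau^{-2}$.

**Preliminaries.** Take $y,y'\in F$ with $\|y\|_1\ge\|y'\|_1$, and let $v=y-y'$. By (1), at least half of the mass of $v$ lies on $\operatorname{supp}(y)$. Hence $\|v\|_1^2\le4\|v\|_U^2+4\tau\|v\|_1^2$, and

$$\|v\|_U\le\|v\|_1\le3\|v\|_U\qquad\text{for }v\in F-F.\tag{7}$$

Say that $v$ has *cost at most $A$* if $v=\sum_ic_iv_i$ with $v_i\in F-F$ and $\sum_i|c_i|\|v_i\|_1\le A$. In that case $|Q(v,v)|\le\tau A^2$. If $v$ has cost at most $10$ and $S$ is the support of a member of $F$, then

$$\|v_S\|_1\le\max\big\{(1-\epsilon)\|v\|_U,\ \tfrac12,\ \tfrac14\|v\|_1\big\}+100\tau.\tag{8}$$

Inside the cone, this follows from (a), because $\sqrt{A^2+x}\le A+x$ for $A\ge1/2$ and $x\ge0$. Outside the cone, $\|v_S\|_1<\|v\|_1/4$.

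Finally, for independent uniform signs $\varepsilon_l$ and real numbers $c_l$, convexity gives

$$\mathbb E\Big|c_0+\sum_{l\ge1}\varepsilon_lc_l\Big|\ge\max_{l\ge0}|c_l|.\tag{9}$$

We exclude two configurations from $F$, and then show that every large set contains one of them. Throughout, $S_k=\operatorname{supp}(y^k)$.

**Step 1: no long lacunary sequence.** Let $p=2\tau^{-4}$. Suppose that $y^0,\dots,y^p\in F$ have distances $d_k=\|y^k-y^0\|_1$ with $d_1>0$ and $d_{k-1}\le\tau d_k/2$ for $k\ge2$. Then $\sum_{l<k}d_l\le\tau d_k$. For $k\ge1$, define

$$w^k=\frac{y^k-y^0}{d_k},\qquad\pi_k=\|w^k_{S_k^c}\|_1\in[0,1],\qquad Z_k=S_k^c\cap\bigcap_{1\le l<k}S_l.$$

The sets $Z_k$ are disjoint. On $S_k^c$ we have $w^k=-y^0/d_k$. Also $\|y^0_{S_l^c}\|_1\le d_l$ for every $l$. Therefore

$$\|w^k_{Z_k}\|_1\ge\pi_k-\tau.$$

By pigeonhole, there are $1+\tau^{-3}$ indices whose values $\pi_k$ lie in one interval of length $\tau$. Let $k$ be the smallest of them, and split the others into $1/\tau$ groups of size $q$. Since $\|w^k\|_1=1$, some group $G$ satisfies $\|w^k_Z\|_1\le\tau$, where $Z=\bigcup_{l\in G}Z_l$. Note that $Z\subset S_k$.

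Let $v=w^k+q^{-1}\sum_{l\in G}\varepsilon_lw^l$. Applying (9) to each coordinate gives

$$\mathbb E\|v_{S_k}\|_1\ge\|w^k_{S_k\setminus Z}\|_1+\frac1q\sum_{l\in G}\|w^l_{Z_l}\|_1\ge(1-\pi_k-\tau)+(\pi_k-2\tau)=1-3\tau.$$

On the other hand, $v$ has cost at most $2$, so $\|v\|_1\le2$. Also $\|w^k\|_U\le1$ and $\mathbb E\|v-w^k\|_U\le q^{-1/2}=\tau$. By (8), $\mathbb E\|v_{S_k}\|_1\le1-\epsilon+101\tau$. This contradicts $\epsilon\ge200\tau$.

**Step 2: no large nearly equilateral set.** Let $n=\tau^{-5}$. Suppose that $y^1,\dots,y^n\in F$ have $\ell_1$ norms within $\tau$ of one another, and that

$$2\le\|y^k-y^l\|_U^2\le2(1+\tau^6)\qquad\text{for }k\ne l.$$

Let $m$ be their mean, and put $w^k=y^k-m$.

*Norm bounds.* Let $P=\mathrm{Id}-n^{-1}\mathbf 1\mathbf 1^T$. Double centering the matrix of squared distances shows that the Gram matrix of the vectors $Uw^k$ is $P-PEP$, where the entries of $E$ lie in $[0,\tau^6]$. Since $\|E\|_{\rm op}\le\tau$,

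$$\|w^k\|_U^2\ge1-2\tau,\qquad\Big\|\sum_kc_kw^k\Big\|_U^2\le(1+\tau)\sum_kc_k^2.\tag{10}$$

By (7), each $w^k$ has cost at most $5$. Since $\|m\|_1\le\|y^k\|_1+\tau$, (1) gives $\|w^k_{S_k^c}\|_1\le\|w^k_{S_k}\|_1+\tau$. Together with $\|w^k\|_1\ge1/2$, this places $w^k$ in the cone of $S_k$. Now (a) and (10) give $\|w^k_{S_k}\|_1\le1-\epsilon+26\tau$. Hence

$$\|w^k\|_1\le2(1-\epsilon)+53\tau\le2.\tag{11}$$

*Spikes.* Put $\Lambda=\tau^{-3}$ and $a_j=n^{-1}\sum_k|w_j^k|$, so that $\sum_ja_j\le2$. Call $k$ a *spike at $j$* if $|w^k_j|>\Lambda a_j$. At most a fraction $1/\Lambda$ of the indices are spikes at $j$. Let

$$h_j=\frac1n\sum_{k\text{ spike at }j}|w_j^k|.$$

Separating the spikes from the other indices gives

$$\Big(\sum_k(w_j^k)^2\Big)^{1/2}\le nh_j+\sqrt{n\Lambda}\,a_j=n(h_j+\tau a_j).$$

Write $U_j$ for the columns of $U$. By (10),

$$n(1-2\tau)\le\sum_k\|w^k\|_U^2=\sum_j\Big\langle U_j,\sum_kw_j^k\,Uw^k\Big\rangle\le(1+\tau)\,n\sum_j(h_j+\tau a_j).$$

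It follows that $\sum_jh_j\ge1-5\tau$.

*A test vector.* Draw $k_0,\dots,k_q$ independently and uniformly from $\{1,\dots,n\}$. Put

$$v=w^{k_0}+\frac1q\sum_{l=1}^q\varepsilon_lw^{k_l},\qquad S=S_{k_0}.$$

We claim that $\mathbb E[|v_j|\mathbf 1\{j\in S\}]\ge(1-2\tau)h_j$ for every $j$. Observe that $j\notin S_k$ implies $w_j^k=-m_j$. There are two cases.

- Suppose $|m_j|\le\Lambda a_j$. Then $j\in S$ whenever $k_0$ is a spike at $j$. Using the term $c_0$ in (9) gives the lower bound $h_j$.
- Suppose $|m_j|>\Lambda a_j$. Then $j\notin S$ only if $k_0$ is a spike at $j$, so $\mathbb P(j\in S)\ge1-\tau$. By (9), the average of $|v_j|$ over the signs is at least $q^{-1}\max_{l\ge1}|w_j^{k_l}|$, which is independent of $k_0$. Restrict to the events on which exactly one of $k_1,\dots,k_q$ is a spike at $j$. This shows that its mean is at least $(1-q/\Lambda)h_j=(1-\tau)h_j$.

The claim follows. Summing over $j$ gives $\mathbb E\|v_S\|_1\ge1-7\tau$.

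However, $v$ has cost at most $10$, and (11) gives $\|v\|_1/4\le1-\epsilon+27\tau$. By (10), $\|w^{k_0}\|_U\le1+\tau$ and $\mathbb E\|v-w^{k_0}\|_U\le2\tau$. Thus (8) gives $\mathbb E\|v_S\|_1\le1-\epsilon+129\tau$. This again contradicts $\epsilon\ge200\tau$.

**Step 3: counting.** Consider first a subset of $F$ whose largest $\ell_1$ distance is at most $8/\tau$ times its smallest. Scale it so that its smallest $U$-distance is $\sqrt2$. By (7), all its distances, in both senses, are then at most $35/\tau$.

Divide its points into $O(\tau^{-2})$ classes, within each of which the $\ell_1$ norms differ by at most $\tau$. Colour each pair by the integer part of $\log_{1+\tau^6}(\|y-y'\|_U^2/2)$. This uses $b=O(\tau^{-7})$ colours.

By Ramsey's theorem, a class with $b^{bn}$ points contains $n$ points whose pairs all have the same colour. After scaling by a factor at most one, these points contradict Step 2. So the subset has at most $L_0=\exp(C\tau^{-C})$ points.

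Now take any finite subset of $F$ with $\ell_1$ diameter $\Delta>0$. A maximal $(\tau\Delta/8)$-separated subset of it has at most $L_0$ points. Hence at least a fraction $1/L_0$ of its points form a set of diameter at most $\tau\Delta/4$.

If $|F|\ge2L_0^p$, iterating this gives sets $F_p\supset\dots\supset F_1$ with $|F_1|\ge2$ and $\operatorname{diam}F_{k-1}\le\frac\tau4\operatorname{diam}F_k$. Choose $y^0\in F_1$. For each $k$, choose $y^k\in F_k$ at distance at least $\frac12\operatorname{diam}F_k$ from $y^0$. This sequence contradicts Step 1. Therefore $|F|<2L_0^p\le\exp(C\epsilon^{-C})$. ∎

## C Proof of Theorem 4.1

Since $d\ge T^8$, we have $c\ell\le H\le\ell$. Also $K-4\ge K/2$, and (5) implies $T\ge\max(s,5)$.

**Design A.** Here $\kappa\le1/2$, so A1 holds. For every $v$,

$$v^T\Sigma v\ge\tfrac14v_0^2+\kappa^2\sum_gv_{J_g}^2.$$

By Cauchy–Schwarz, A3 holds with constant $4+k/\kappa^2=K$. Choose

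$$h=\min\Big\{\frac{kR}{(\kappa-\sigma)_+}\sqrt{\frac H{2T}},\ \Big(\frac{k(K-4)R^2H}{16T}\Big)^{1/3}\Big\},$$

where the first entry is infinite if $\kappa\le\sigma$.

The first entry ensures $T\alpha_+^2\le H/2$. Since $\alpha_-\le2h\kappa/(kR)$, the second ensures $2hT\alpha_-^2\le H/2$ and $\alpha_-^2\le(H/(RT))^{2/3}$. Condition (5) then gives $h\le1/2$ and $\alpha_-^2k^4H\le10^{-3}$. By Lemma 3.1,

$$\mathcal M\ge c\sigma\min\Big\{\frac{kR\sqrt{T\ell}}{(\kappa-\sigma)_+},\ (kKR^2\ell)^{1/3}T^{2/3}\Big\}.\tag{12}$$

By (5), the second entry in (12) is at least $Kk^{-1/6}R\sqrt{kKT\ell}$. We make three choices of $k$.

1. Take $k=s-1$ and use $(\kappa-\sigma)_+\le\kappa$. This gives $\mathcal M\ge cR\sqrt{\theta sT\ell}$, which also proves part (a) when $\theta<1/2$.

2. In part (b), we have $\sigma^2(K-4)\ge1$. Take $k=\min\{s-1,\lfloor\sigma^2(K-4)\rfloor\}$. Then $\kappa\le\sigma$ and $k\ge\min(\theta,s)/4$. So (12) gives $\mathcal M\ge c\,\Phi_+$.

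3. In part (a), take $k=1$ and put $\theta'=\sigma^2(K-4)$. Then $\theta'\ge\theta/2$ and $1-\theta'\le1-\theta+4/K\le2(1-\theta)$. Since $\sigma/(\kappa-\sigma)=\sqrt{\theta'}/(1-\sqrt{\theta'})$ and $K\ge1/(1-\theta)$, (12) gives
$$\mathcal M\ge\frac{cR\sqrt{\theta T\ell}}{1-\theta}.\tag{13}$$

**Design B.** It remains to prove part (a) for $\theta\ge1/2$. The hypothesis $(1-\theta)K\ge32s$ gives $\kappa\le1/4$ and $\sigma\le1/4$. Since $\mu\le1$, A1 holds.

For a vector $v$, let $p$ be its entry on the leader of block $I$. Let $f$ be the sum of its entries on the followers of that block. By independence of the signs,

$$v^T\Sigma v\ge\tfrac14v_0^2+\sigma^2(p+f)^2+\tfrac1{16}(f-\mu p)^2+\kappa^2\sum_gv_{J_g}^2.$$

We have $p=\theta(p+f)-\theta(f-\mu p)$. By Cauchy–Schwarz, A3 therefore holds with constant

$$4+\frac{\theta^2}{\sigma^2}+16\theta^2+\frac k{\kappa^2}\le20+\theta K+\frac{(1-\theta)K}2\le K.$$

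Choose

$$h=R\sqrt{\frac{kKH}{4(1-\theta)T}},$$

so that $\alpha_\pm^2=H/(2T)$. Using $k/(1-\theta)\le K$ and $\sigma^2\le1/K$, we get

$$h^2\le\frac{R^2K^2\ell}T,\qquad\alpha_-^2k^4H\le\frac{K^4\ell^2}T,\qquad(2hT\omega_-^2)^2\le\frac{R^2K^4\ell^3}T.$$

By (5), $h\le1/2$ and all of (4) holds. Lemma 3.1 gives

$$\mathcal M\ge cR\sqrt{\frac{\theta sT\ell}{1-\theta}}.$$

Together with (13), this proves part (a). ∎

## D Proofs of Lemmas 4.4 and 4.5

**Proof of Lemma 4.4.** Each of the $O(d^2)$ empirical averages involves at least $z$ i.i.d. variables bounded by $4$. By Hoeffding's inequality, they are all within $\gamma$ of their means, except with probability $T^{-2}/4$.

Suppose that each $c_t$ is known before $r_t$ is observed. For fixed $\mu,u>0$, the exponential supermartingale gives

$$\mathbb P\Big(\sum_tc_t\eta_t>\frac{\mu R^2}2\sum_tc_t^2+\frac u\mu\Big)\le e^{-u}.\tag{14}$$

First take $c_t=\pm(x_{tj}-g_{tj})$ for $t\in E'$. On the Hoeffding event, $\sum_tc_t^2\le A^2$, where $A^2=4n(\sigma^2+1/K)$. Choose $\mu=\sqrt\ell/(RA)$ and $u=C\ell$. A union bound shows that $\beta$ satisfies the second constraint in $\mathcal C$, except with further probability $T^{-2}/4$.

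Next, $\mathcal B$ has an $\ell_1$ net of radius $T^{-2}$ with at most $(3dT^2)^s$ points. For each net point $y$, apply (14) with $c_t=x_t^T(y-\beta)$, $\mu=1/(4R^2)$ and $u=Cs\ell$. Except with probability $T^{-2}/2$, all these bounds hold and $\max_t|\eta_t|\le CR\sqrt\ell$. Approximating by net points and using $R\ge1/T$, we obtain

$$\sum_{t\in E}\eta_tx_t^Tv\le\frac14\sum_{t\in E}(x_t^Tv)^2+CR^2s\ell\qquad\text{for all }v\in\mathcal B-\beta.$$

For $v=\tilde\beta-\beta$, the least-squares property gives $\sum_E(x_t^Tv)^2\le2\sum_E\eta_tx_t^Tv$. Hence $\sum_E(x_t^Tv)^2\le\rho^2$, which is the first constraint. ∎

**Proof of Lemma 4.5.** Every $v\in\mathcal C-\mathcal C$ satisfies

$$\sum_{t\in E}(x_t^Tv)^2\le4\rho^2,\qquad\Big\|\sum_{t\in E'}(x_t-g_t)\,x_t^Tv\Big\|_\infty\le2\lambda_n.\tag{15}$$

*Part (a).* On the cone of $S=\operatorname{supp}(\beta)$, we have $\|v\|_1\le4\|v_S\|_1$. Therefore $v^T\hat\Sigma v\ge(K^{-1}-16\gamma)\|v_S\|_1^2$, and $\beta$ is kept in step 3 of Algorithm 1. By maximality, it is within $\delta_m$ of the new list $F$.

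Let $n=t_m$. Let $\mathbf X$ and $\mathbf V$ be the matrices with rows $x_t^T/\sqrt n$ and $(x_t-\bar b(t))^T/\sqrt n$. Define

$$U=\frac{\mathbf V}{\sqrt{\sigma^2+\gamma}},\qquad\hat\theta=\hat K(\sigma^2+\gamma),\qquad Q(v,v')=\hat K\big(\langle\mathbf Xv,\mathbf Xv'\rangle-2\langle\mathbf Vv,\mathbf Xv'\rangle\big).$$

The columns of $U$ have norm at most one, because the epoch is good. Since $v^T\hat\Sigma v=\|\mathbf Xv-\mathbf Vv\|_2^2$,

$$\hat K\,v^T\hat\Sigma v=\hat\theta\|Uv\|_2^2+Q(v,v).$$

With $\epsilon=(1-\theta)/4$, we have

$$\hat\theta=\frac{\theta+(1-\theta)/64}{1-(1-\theta)/4}\le1-\frac{1-\theta}2\le(1-\epsilon)^2.$$

This verifies hypothesis (a) of Lemma 3.2.

Nonzero $v,v'\in F-F$ have $\ell_1$ norms at least $\delta_m$. Also $\lambda_n\le C_0R\sqrt{2n\ell/K}$ and $\hat K\le4K/3$. By (15),

$$\frac{|Q(v,v')|}{\|v\|_1\|v'\|_1}\le\frac{4\hat K}n\Big(\frac{\rho^2}{\delta_m^2}+\frac{\lambda_n}{\delta_m}\Big)\le\frac{16}3C_0(1-\theta)\Big(\frac1{C_1^2}+\frac{\sqrt2}{C_1}\Big)\le\tau$$

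for $C_1$ large enough. This verifies hypothesis (b), and Lemma 3.2 bounds $|F|$.

If $\theta\le1/8$, then $\hat\theta\le3/16$. By (1), a nonzero $v\in F-F$ would satisfy $\|v\|_1^2\le4(3/16+\tau)\|v\|_1^2$, which is impossible. So $|F|=1$ in this case.

*Part (b).* Put $v=\hat\beta-\beta$, $n=n_m$ and $A=n^{-1}\sum_{E'}(x_t^Tv)^2$. Since $\|\hat\beta\|_1\le\|\beta\|_1$, (1) and A3 give $\|v\|_1^2\le4Kv^T\Sigma v$. For a uniformly selected arm, Jensen's inequality gives $\mathbb E[x_tx_t^T]\succeq\Sigma$. Hence

$$\|v\|_1^2\le4K\big(A+\gamma\|v\|_1^2\big).\tag{16}$$

By (15), $A\le4\rho^2/n$. Thus $\|v\|_1\le CR\sqrt{Ks\ell/n}$.

For a second bound, apply the inequality $a^2\le2a(a-b)+b^2$ with $a=x_t^Tv$ and $b=g_t^Tv$. The averages of $g_tg_t^T$ over $E'$ and over $E\setminus E'$ differ entrywise by at most $2\gamma$. On $E\setminus E'$, we have $g_t=x_t$. So (15) gives

$$A\le\frac{4\lambda_n}n\|v\|_1+\frac{4\rho^2}{t_m}+2\gamma\|v\|_1^2.$$

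Substitute this into (16). Since $12K\gamma<1/2$ and $\lambda_n\le C\sigma R\sqrt{n\ell}$ for $\theta\ge1$, we get

$$\|v\|_1\le CR\sqrt{K\theta\ell/n}+CR\sqrt{Ks\ell/t_m}.$$

The smaller of the two bounds proves the claim. ∎

## E Proof of Theorem 4.2

If $z>T$, the expected regret is at most $2\sigma z$, and both bounds hold. Assume $z\le T$. Every epoch that begins then has $t_m\le2T$. The regret of any round is at most $2$. By Lemma 4.4, the epochs that follow a bad epoch therefore contribute at most $2/T$ in expectation.

**Part (a).** We use Theorem 9.1 of Lattimore and Szepesvári (2020). It states that, on $L$ arms with i.i.d. 1-sub-Gaussian rewards, MOSS has expected regret over $n$ rounds at most $39\sqrt{Ln}$ plus the sum of the gaps.

A fixed greedy policy has i.i.d. rewards that are $(1+R)$-sub-Gaussian about their mean, and the gaps are at most $2$. After rescaling the rewards, the regret against the best policy in a list of size $L$ is at most $C(1+R)\sqrt{(L-1)n}$. This bound is trivial if $L=1$ or $L>n$.

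By (2) and Lemma 4.5(a), an epoch $m$ that follows a good epoch has expected regret at most

$$2\sigma\delta_{m-1}t_m+C(1+R)\sqrt{(L_\theta-1)t_m}.$$

Both terms are proportional to $\sqrt{t_m}$. Their sums over epochs are at most $C\Phi_-$ and $C(1+R)\sqrt{(L_\theta-1)T}$. The first epoch costs at most $2\sigma z\le C\sigma K^2\ell/(1-\theta)^2$.

**Part (b).** There are at most $C\ell$ epochs. The uniform rounds and the first greedy phase together cost at most

$$2\sigma\Big(z+\sum_mn_m\Big)\le C\big(\sigma K^2\ell^2+\Phi_+\big).$$

By (2) and Lemma 4.5(b), the greedy phase of an epoch $m$ that follows a good epoch costs at most

$$C\sigma\big(R^2K\min(\theta,s)\ell\big)^{1/3}t_m^{2/3}+CR\sqrt{\theta s\ell\,t_m}.$$

Summing over epochs gives $C(\Phi_++R\sqrt{\theta sT\ell})$. ∎
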